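# Stability of the Rate Control Protocol with a Transient Queue Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rate Control Protocol (RCP) is usually analyzed with the queue modeled either as a fluid or by the mean of a stationary distribution. The two stability charts disagree, and in the second the critical gain jumps from $\pi/2$ to $\pi/4$ when queue feedback is switched on. We ask what lies between these models. We let the router respond to the mean of an M/M/1 queue whose distribution obeys its forward equations. For one link with a common delay, we find the exact local stability threshold, recover both charts as limits, and resolve the jump into an explicit curve. This curve dips below $\pi/4$, to a minimum $a_*\approx0.7458$. In this model, gains up to $a_*$ make proportionally fair RCP locally stable for all delays, in every network of linearly independent bottlenecks with utilizations of at least 25% and target rates not above capacity. No larger constant does so. For one link with a common delay and target utilization below $1-b$, where $b$ is the queue gain, gains up to $1/e$ give global convergence.

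## I. Introduction

Interactive Internet applications need links that are nearly full and queues that are nearly empty. The Rate Control Protocol (RCP) [2] pursues both goals by having each router advertise a rate. The router updates this rate from the rate mismatch, with gain $a$, and from the queue size, with gain $\beta$.

Two models of RCP are in common use. Following [1], we call them Model A, where the queue integrates the excess load, and Model B, where it is replaced by its stationary mean. Both have been studied closely: [3] gives sufficient stability conditions for Model A with a switch at the empty queue, [4] proves that $a<\pi/4$ ensures local stability of Model B in general networks, [5] treats a max-min version, [1] finds the exact single link charts of the non-switched Model A and of Model B, [6] and [7] determine the direction of their Hopf bifurcations, and [8] gives a global stability condition for Model B. Outside RCP, [9] and [10] discuss when rate-based or queue-based models are appropriate, and [11] uses a Fokker–Planck approximation for a queue under feedback.

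The two charts in [1] are hard to reconcile. Strong queue feedback destabilizes Model A, whereas it enlarges the stable range of Model B. Moreover, [1] observes that the threshold of Model B is $\pi/2$ without queue feedback, but tends to $\pi/4$ as the queue feedback tends to zero. It is natural to ask whether both charts are limits of a single chart, and what happens inside the jump. The possible need for a finer queueing model was noted in [5], but we know of no analysis of this question.

In this paper, we keep the premise of Model B that RCP responds to the mean of a distribution, and we let that distribution take time to settle. With Poisson arrivals and exponential service, the single link chart can then be computed exactly (Result 1), and it has both known charts as limits (Result 2). Inside the jump the threshold falls below $\pi/4$, so the condition of [4] does not carry over. Our main result identifies the sharp constant that replaces it, for networks of linearly independent bottlenecks with utilizations of at least 25% and target rates not above capacity (Result 3). We also prove global convergence for a single link that keeps a little spare capacity (Result 4).

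Section II presents the model and its analysis, and Section III concludes.

## II. Stability Analysis of a Third RCP Model

### A. Model C

Consider finitely many links $j$ and routes $r$. Route $r$ has weight $w_r>0$ and round trip time (RTT) $T_r>0$. For $j\in r$, the forward and return delays satisfy $T_{rj}+T_{jr}=T_r$. Proportionally fair RCP [4] is described by

$$\dot R_j(t)=\frac{a_jR_j(t)}{C_j\overline T_j(t)}\Big(\gamma_jC_j-y_j(t)-b_jC_jm_j(t)\Big),\tag{1}$$

where

$$y_j(t)=\sum_{r\ni j}x_r(t-T_{rj}),\qquad x_r(t)=w_r\Big(\sum_{j\in r}R_j(t-T_{jr})^{-1}\Big)^{-1},\tag{2}$$

and $\overline T_j=\sum_{r\ni j}x_rT_r/\sum_{r\ni j}x_r$. Here $C_j$ is the capacity, $y_j$ is the load, $m_j$ is the mean queue size, and $a_j,b_j,\gamma_j>0$. The standard protocol has target $\gamma_j=1$. A smaller target reserves spare capacity, and a larger one amounts to a queue set point $(\gamma_j-1)/b_j$.

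On one link with RTT $T$, the non-switched Model A takes $\dot m=y-C$, with $\beta=abCT$. Model B takes $m_j=p(y_j/C_j)$. We use the M/M/1 mean $p(\rho)=\rho/(1-\rho)$. The single link formulas of [1] use half of this, so their $b$ is twice ours.

In Model C, the queue has arrival rate $y_j(t)$, service rate $C_j$ and unlimited waiting room. If $S_{j,n}$ is the probability that it holds at least $n$ packets, then $S_{j,0}=1$ and, for $n\ge1$,

$$\dot S_{j,n}=y_j(S_{j,n-1}-S_{j,n})-C_j(S_{j,n}-S_{j,n+1}),\qquad m_j=\sum_{n\ge1}S_{j,n}.\tag{3}$$

As in the other two models, queues neither lengthen the feedback delay nor reshape the load on later links.

At an equilibrium with positive rates, $S_{j,n}=\rho_j^n$, where the utilization $\rho_j\in(0,1)$ is the unique solution of $\gamma_j-\rho_j=b_jp(\rho_j)$. We put

$$\chi_j=\frac{b_j\rho_j}{(1-\rho_j)^2}=\frac{\gamma_j-\rho_j}{1-\rho_j}.\tag{4}$$

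Thus $\chi_j=1$ for the standard protocol, and $\chi_j\le1$ when $\gamma_j\le1$.

For one link with a common RTT, we measure time in RTTs and the total rate in units of $C$. With $N=CT$, the model becomes

$$\begin{aligned}\dot R(t)&=aR(t)\big(\gamma-R(t-1)-bm(t)\big),\\ \dot S_n&=N\big[R(t-1)(S_{n-1}-S_n)-(S_n-S_{n+1})\big].\end{aligned}\tag{5}$$

We write $k=bN=\beta/a$.

#### 1) Time scales

Model B is motivated by the smallness of the queuing delay. When $\gamma=1$, this delay is $p(\rho)/N\le(kN)^{-1/2}$ RTTs, which is indeed small on a fast link. However, the M/M/1 distribution relaxes at the rate

$$N(1-\sqrt\rho)^2=\frac{k\rho}{(1+\sqrt\rho)^2}<\frac k4 .$$

With fixed gains, RCP therefore holds the link at a load where the distribution takes more than $4a/\beta$ RTTs to settle, however large the capacity is.

#### 2) Packet level interpretation

Suppose that the link spreads Poisson traffic at random over $M$ parallel exponential queues, and that rates are measured per queue. Let the rate $R^M$ obey the first equation of (5), with $m$ replaced by the average backlog $\overline Q$. Take independent, identically distributed initial backlogs of finite variance. Let $(R,S)$ solve (5) with that initial distribution and the same rate history.

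Couple each queue to a copy fed at rate $NR(t-1)$, using the same initial backlog, service clock and thinned Poisson arrivals. The copies are independent with mean $m(t)$. A queue and its copy differ by at most the number of arrivals that only one of them sees. Hence, on a bounded time interval,

$$\mathbb E|\overline Q(t)-m(t)|\le N\int_0^t\mathbb E|R^M-R|(s-1)\,ds+O(M^{-1/2}).$$

Both rates are at most $R(0)e^{a\gamma t}$, so comparing their logarithms gives

$$|R^M-R|(t)\le aR(0)e^{a\gamma t}\int_0^t\big(|R^M-R|(s-1)+b|\overline Q-m|(s)\big)\,ds.$$

By Gronwall's inequality, $\mathbb E\sup|R^M-R|=O(M^{-1/2})$ on that interval. Thus (5) is the exact limit for many parallel queues. For a lone queue it is, like Model B, an approximation that ignores fluctuations about the mean.

#### 3) Response of the queue

We drop the subscript $j$. The transform calculation below is of a classical kind [12], and weighted norms on tail probabilities are used in [13].

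Give perturbations $v=(v_n)_{n\ge1}$ of $S$ the norm $\sum\rho^{-n/2}|v_n|$, and set $v_0=0$. The operator $v\mapsto(\rho v_{n-1}+v_{n+1})_n$ has norm at most $2\sqrt\rho$. A perturbation $e^{\lambda t}$ of $y/C$ leads, with $s=\lambda/C$, to

$$(s+1+\rho)v_n-\rho v_{n-1}-v_{n+1}=(1-\rho)\rho^{n-1}.$$

This has a unique solution when $\operatorname{Re}s>-(1-\sqrt\rho)^2$. It is

$$v_n=\frac{(1-\rho)(\rho^n-\zeta^n)}{\rho s},\qquad s=\frac{(1-\zeta)(\rho-\zeta)}{\zeta},\qquad|\zeta|<\sqrt\rho,$$

extended to $s=0$ by continuity. Summing, we get $\sum v_n=h/(1-\rho)^2$, where

$$h=\frac{(1-\rho)^2\zeta}{\rho(1-\zeta)^2}.$$

The two forms of feedback in (1) therefore combine into the factor

$$G(\lambda)=\rho\Big(1+b\sum_n v_n\Big)=\rho+\chi h.\tag{6}$$

Model B replaces $h$ by its value $1$ at $\lambda=0$.

Put $\psi=(\rho-\zeta)/(1-\zeta)$ and $z=\rho s/(1-\rho)^2$. The map $\zeta\mapsto\psi$ preserves the disc $|\zeta|<\sqrt\rho$, and substitution gives

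$$\psi=zh,\qquad h=(1-\psi)(1-\psi/\rho).\tag{7}$$

Now let $z=iu$ with $u>0$, and write $\psi=i\sqrt\rho\,\tau e^{-i\theta}$ with $0<\tau<1$. By (7), $1/z=1/\psi+\psi/\rho-1-1/\rho$. Comparing real and imaginary parts shows that we may take $0<\theta<\pi/2$, and that

$$\frac{2\tau}{1+\tau^2}=\kappa\sin\theta,\qquad u=\frac{\sqrt\rho\,\tau}{(1-\tau^2)\cos\theta},\qquad h=(1-\tau^2)\cos\theta\,e^{-i\theta},\tag{8}$$

where $\kappa=2\sqrt\rho/(1+\rho)$.

As $\theta$ increases from $0$ to $\pi/2$, $\tau$ increases from $0$ to $\sqrt\rho$ and $u$ from $0$ to $\infty$, both with positive derivative. Hence $|\psi|\le\rho$ on the imaginary axis. Also $|h|$ and $\operatorname{Re}h$ decrease with frequency, and therefore so does $|G|$.

Finally, (8) gives $|h-\frac12|\le\frac12$ on the imaginary axis. Since $h$ is analytic and bounded in the right half-plane, the maximum principle gives

$$\operatorname{Re}G(\lambda)\ge\rho,\qquad|G(\lambda)|\le\rho+\chi\qquad(\operatorname{Re}\lambda\ge0).\tag{9}$$

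#### 4) Characteristic equation

Let $R_j$ and $x_r$ now denote equilibrium values. Set $d_j=\sum_{r\ni j}x_rT_r$ and $\pi_{rj}=x_r/(w_rR_j)$, so that $\sum_{j\in r}\pi_{rj}=1$. Relative perturbations $e_je^{\lambda t}$ of the rates $R_j$ satisfy

$$\lambda e_j=-\frac{a_jG_j(\lambda)}{d_j}\sum_{r\ni j}x_re^{-\lambda T_{rj}}E_r,\qquad E_r=\sum_{l\in r}\pi_{rl}e_le^{-\lambda T_{lr}}.\tag{10}$$

We write this as $\lambda e=-K(\lambda)e$. The characteristic equation is $\det(\lambda I+K(\lambda))=0$.

Its roots decide local stability of the nonlinear model. In the norm above, (1)–(3) is a smooth retarded equation in a Banach space, with bounded linear part. The linearized semigroup of such an equation is eventually norm continuous and obeys the spectral mapping theorem. The spectrum of its generator is the set where the characteristic operator is not invertible [14, Sections IV.3 and VI.6].

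In a half-plane $\operatorname{Re}\lambda\ge-\epsilon$, the queue blocks of that operator are invertible, and $K$ is analytic and bounded. The spectrum there thus consists of finitely many roots of the characteristic equation. Applying the linearization theorem to the time-one map, we get local exponential stability if no root has $\operatorname{Re}\lambda\ge0$.

If a root has $\operatorname{Re}\lambda>0$, the unstable manifold contains a nonconstant solution that tends to the equilibrium as $t\to-\infty$. This solution consists of true probability distributions. Indeed, for a given load near equilibrium, (3) contracts our norm exponentially. So $S_j(t)$ is the limit, as $t_0\to-\infty$, of the tail sequences obtained by starting from $(\rho_j^n)$ at time $t_0$ under the same load.

### B. A single link

#### 1) Stability analysis

For (5), we have $z=\chi\lambda/k$ and $G=\rho+k\psi/\lambda$. As in [1], we insert a parameter $\eta$ into the characteristic equation:

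$$\lambda+aG(\lambda)e^{-\eta\lambda}=0.\tag{11}$$

The case of interest is $\eta=1$.

*a) The critical frequency.* For $\omega>0$, let $\ell(\omega)=-\arg G(i\omega)\in(0,\pi/2)$. By (8),

$$\omega\tan\ell(\omega)=\frac{k\sqrt\rho\,\tau\sin\theta}{\rho+\chi(1-\tau^2)\cos^2\theta}\le k.\tag{12}$$

This function starts from $0$ and has positive derivative. On $(0,\pi/2)$, the function $\omega\cot\omega$ decreases from $1$ to $0$. The two meet at exactly one point $\omega_c$. Hence $\omega+\ell(\omega)-\pi/2$ is negative for $\omega<\omega_c$ and positive for $\omega>\omega_c$.

*b) Counting the roots.* By (9), the roots of (11) with $\operatorname{Re}\lambda\ge0$ are bounded uniformly in $\eta\ge0$, and there are none when $\eta=0$. Zero is never a root. A root $i\omega$ with $\omega>0$ occurs exactly when

$$a=\frac{\omega}{|G(i\omega)|},\qquad\eta\omega+\ell(\omega)\equiv\frac\pi2\pmod{2\pi}.$$

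The first equation has a unique solution $\omega_a$, which increases with $a$. At such a root, the derivative of the left side of (11) in $\lambda$ is $\lambda D$, where

$$D=\frac1\lambda-\frac{G'}{G}+\eta=\eta+\ell'(\omega)-i\Big(\frac1\omega-\frac{d}{d\omega}\log|G(i\omega)|\Big).$$

Since $\operatorname{Im}D<0$, the root is simple, and $d\lambda/d\eta=-i\omega/D$ has positive real part. All crossings are therefore from left to right.

The first crossing occurs at $\eta=(\pi/2-\ell(\omega_a))/\omega_a$. This exceeds $1$ when $\omega_a<\omega_c$, and is less than $1$ when $\omega_a>\omega_c$.

*c) Transversality.* At $\omega_c$, the derivative of $\omega\tan\ell-\omega\cot\omega$ is positive and equals $\omega(1+\ell')/\sin^2\omega$. Thus $\operatorname{Re}D>0$ when $\eta=1$, and $d\lambda/da=1/(aD)$ has positive real part. We have proved the following.

**Result 1.** *For any $b,\gamma,N>0$, let $\omega_c$ be the unique positive solution of $\omega=\pi/2+\arg G(i\omega)$, and put*

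$$a_c=\frac{\omega_c}{|G(i\omega_c)|}.\tag{13}$$

*The equilibrium of (5) is locally exponentially stable if $a<a_c$, and unstable if $a>a_c$. At $a=a_c$, the only imaginary roots are the simple pair $\pm i\omega_c$, and they satisfy the Hopf transversality condition.*

### C. Impact of queue feedback

#### 1) Limiting regimes

We now locate the charts of [1] within (13).

*a) Fixed $b$.* Let $\gamma=1$ and $N\to\infty$, so that $k\to\infty$. By (7), $h=1-(1+1/\rho)z+O(z^2)$. Hence, for $\omega\le\pi/2$,

$$G(i\omega)=(1+\rho)\Big(1-\frac{i\omega}{\rho k}\Big)+O(k^{-2}),$$

and so

$$a_c=\frac{\pi}{2(1+\rho)}\Big(1-\frac1{\rho k}+O(k^{-2})\Big).\tag{14}$$

The leading term is the threshold of Model B.

*b) Fixed $k$, with a standing queue.* Let $\gamma>1$ and $N\to\infty$. Then $b\to0$, $\rho\to1$ and $\chi\to\infty$. Pass to a subsequence along which $\omega_c\to\omega$.

If $\omega>0$, then $u\to\infty$. By (8), $\tau\le\tan(\theta/2)$, so $\theta\to\pi/2$ and $\psi\to1$. Thus $G(i\omega_c)\to1+k/(i\omega)$. This gives $k=\omega\cot\omega<1$ and $a_c\to\omega\sin\omega$.

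If $\omega=0$, then (12) forces $k\ge1$, and $a_c\le\omega_c/\rho\to0$.

In either case the limit is determined by $k$. The limiting boundary is $(a,\beta)=(\omega\sin\omega,\omega^2\cos\omega)$, which is that of the non-switched Model A.

*c) Fixed $N$.* Let $\gamma=1$ and $b\to0$. By (12), $\omega_c\cot\omega_c\le k\to0$, so $\omega_c\to\pi/2$. Since $|G(i\omega_c)-\rho|\le k/\omega_c$ and $\rho\to1$, we get $a_c\to\pi/2$.

*d) Fixed $k$, standard protocol.* Let $\gamma=1$ and $N\to\infty$. Then $\chi=1$, $\omega=ku$ and $\rho\to1$. The formulas (8) extend continuously to $\rho=1$, where $\tau=\tan(\theta/2)$ and $G$ becomes

$$g(\theta)=1+\frac{2\cos^2\theta}{1+\cos\theta}\,e^{-i\theta}.\tag{15}$$

The argument following (12) also applies at $\rho=1$. Thus $\omega+\ell-\pi/2$ changes sign once as a function of $\theta$, and its zero is continuous in $\rho\in(0,1]$. It follows that $a_c$ converges to the curve

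$$A(\theta)=\frac{\Omega(\theta)}{|g(\theta)|},\qquad k=\frac{2\Omega(\theta)\cos^2\theta}{\sin\theta},\qquad\Omega(\theta)=\frac\pi2+\arg g(\theta).\tag{16}$$

Each $k>0$ corresponds to exactly one $\theta\in(0,\pi/2)$. As $\theta\to\pi/2$, we have $k\to0$ and $A\to\pi/2$. As $\theta\to0$, we have $k\to\infty$ and $A=(\pi-\theta)/4+O(\theta^2)$. So $A$ attains an interior minimum, and

$$a_*:=\min_{0<\theta<\pi/2}\frac{\pi/2+\arg g(\theta)}{|g(\theta)|}<\frac\pi4.\tag{17}$$

**Result 2.** *The threshold (13) has the following limits.*

- *For $\gamma=1$ and fixed $b$, it tends to the threshold of Model B from below as $N\to\infty$.*
- *For fixed $\gamma>1$ and $k$, it tends to the threshold of the non-switched Model A as $N\to\infty$.*
- *For $\gamma=1$ and fixed $N$, it tends to $\pi/2$ as $b\to0$, so there is no jump at $b=0$.*
- *For $\gamma=1$ and fixed $k$, it tends to the curve (16) as $N\to\infty$. This curve joins $\pi/2$ to $\pi/4$ and has minimum $a_*<\pi/4$.*

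#### 2) Numerical results

Table I evaluates (16). The minimum is $a_*\approx0.7458$, attained at $\beta/a\approx8.4$. No proof in this paper uses these numerical values.

**Table I.** Critical gain for $\gamma=1$ as $N\to\infty$. A zero means that no gain is stable.

| $k=\beta/a$ | 0.089 | 0.396 | 0.910 | 1.74 | 3.17 | 8.45 | 30.2 |
|---|---|---|---|---|---|---|---|
| Model A, non-switched | 1.51 | 1.21 | 0.25 | 0 | 0 | 0 | 0 |
| Model B | 0.785 | 0.785 | 0.785 | 0.785 | 0.785 | 0.785 | 0.785 |
| Model C | 1.508 | 1.295 | 1.053 | 0.882 | 0.788 | 0.746 | 0.764 |

The dip is present at finite capacity. For $\gamma=1$, $b=1/380$ and $N=3300$, the utilization is 95% and the queuing delay is about 0.6% of the RTT. Model B predicts stability up to $a\approx0.806$, whereas (13) gives $a_c\approx0.764$.

### D. Impact of parameter $a$

We now show that, for utilizations of at least 25% and targets $\gamma_j\le1$, neither topology nor unequal delays can push the threshold below $a_*$. We follow the quadratic form method of [15] and [4]. There, each link contributes a real gain. Here each link has its own phase lag, so we need one line that separates all the link responses from all the route responses.

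#### 1) A separating line

Let $\theta_*$ attain the minimum in (17), and put

$$\omega_*=\Omega(\theta_*)\in(0,\pi/2),\qquad\varphi=\omega_*-\arctan\omega_*,\qquad c=(1+\omega_*^2)^{-1/2}.$$

*a) Routes.* Let $f(t)=ie^{-it}/t$. We claim that

$$\operatorname{Re}\big(e^{i\varphi}f(t)\big)=\frac{\sin(t-\varphi)}t\le c\qquad(t>0),\tag{18}$$

with equality at $t=\omega_*$. The line $ct$ is tangent to $\sin(t-\varphi)$ at $\omega_*$, so concavity gives (18) on $[\varphi,\varphi+\pi]$. For smaller $t$ the sine is negative, and for larger $t$ we have $ct>1$.

*b) Links at full utilization.* Let $\Phi(\theta)=\operatorname{Re}(e^{i\varphi}/g(\theta))$. By (16), $1/g=Af(\Omega)$, so

$$\Phi=A\,\frac{\sin(\Omega-\varphi)}{\Omega}.$$

Both factors are stationary at $\theta_*$. Hence $\Phi'(\theta_*)=0$ and $\Phi(\theta_*)=a_*c$.

To see that this is the global minimum, use $\tau=\tan(\theta/2)\in(0,1)$. Then $g=1+(1-\tau^2)^2/(1+i\tau)^2$. With $\nu=(1-\tau^2)^2/(1+\tau^2)$, differentiation gives

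$$\frac{d}{d\tau}\frac1g=\frac{2(1-\tau^2)\big(2\tau+i(1+\tau^2)\big)}{(1+i\tau)\big(1+\nu+i\tau(1-\nu)\big)^2}.$$

The argument of this derivative is

$$\alpha=\frac\pi2-\arctan\frac{2\tau}{1+\tau^2}-\arctan\tau-2\arctan\frac{\tau(1-\nu)}{1+\nu}.$$

Since $\nu$ decreases from $1$ to $0$, all three arctangents increase. Thus $\alpha$ decreases strictly from $\pi/2$ to $-\pi/2$. The sign of $\Phi'$ is that of $\cos(\varphi+\alpha)$, which changes once, from negative to positive. Therefore $\Phi\ge a_*c$ throughout.

In other words, every $g(\theta)$ lies in the closure of the open disc

$$\mathcal D=\{Z\ne0:\operatorname{Re}(e^{i\varphi}/Z)>a_*c\}.$$

Letting $\theta\to0$ also shows that $a_*c\le\frac12\cos\varphi$.

*c) Links at lower utilization.* Let $\mathcal D_0$ be the closed disc with diameter $[\frac14,\frac54]$. Its image under $Z\mapsto1/Z$ has center $12/5$ and radius $8/5$. Since $0<\varphi<\pi/2-\arctan(\pi/2)$,

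$$\cos\varphi>\frac{\pi}{\sqrt{4+\pi^2}}>\frac{16}{19},$$

the last inequality being $105\pi^2>1024$. Hence, on $\mathcal D_0$,

$$\operatorname{Re}\frac{e^{i\varphi}}Z\ge\frac{12\cos\varphi-8}5>\frac{\cos\varphi}2\ge a_*c,$$

and so $\mathcal D_0\subset\mathcal D$.

Now fix $\rho\in[\frac14,1)$ and $\theta$. Let $\tau$ and $h$ be given by (8), and put $\tau_1=\tan(\theta/2)$ and $\varepsilon=(1-\rho)/(1+\rho)$. Solving (8) for $\tau$ gives

$$\tau_1\ge\tau=\frac{\kappa\sin\theta}{1+\sqrt{\cos^2\theta+\varepsilon^2\sin^2\theta}}\ge\frac{\kappa\,\tau_1}{1+\varepsilon}=\sqrt\rho\,\tau_1.\tag{19}$$

With $\mu=\frac43(1-\rho)\in(0,1]$, we have the identity

$$\rho+h=(1-\mu)g(\theta)+\mu\Big(\frac14+\sigma\cos\theta\,e^{-i\theta}\Big),\qquad\sigma=1-\tau_1^2+\frac{\tau_1^2-\tau^2}{\mu}.$$

By (19), $0\le\sigma\le1$, so the point multiplied by $\mu$ lies in $\mathcal D_0$. Convexity gives $\rho+h\in\mathcal D$. Since $\rho\in\mathcal D_0$, we also have $\rho+\chi h\in\mathcal D$ for $0<\chi\le1$. Thus every link with $\rho_j\ge\frac14$ and $\gamma_j\le1$ satisfies

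$$\operatorname{Re}\frac{e^{i\varphi}}{G_j(i\omega)}>a_*c\qquad(\omega>0).\tag{20}$$

#### 2) Stability analysis

Assume that $\rho_j\ge\frac14$, $\gamma_j\le1$ and $a_j\le a_*$ for all $j$. Assume also that the link–route incidence matrix $B$ has full row rank.

Suppose that (10) has a solution $e\ne0$ at $\lambda=i\omega$, with $\omega>0$. Multiply its $j$th equation by $d_j\bar e_j/(i\omega a_jG_jR_j)$ and sum over $j$. Using $x_r/R_j=w_r\pi_{rj}$ and $T_{rj}=T_r-T_{jr}$, we obtain

$$\sum_j\frac{d_j|e_j|^2}{R_j}\,\frac1{a_jG_j(i\omega)}=\sum_rw_rT_r|E_r|^2f(\omega T_r).\tag{21}$$

By the Cauchy–Schwarz inequality,

$$\sum_rw_rT_r|E_r|^2\le\sum_rw_rT_r\sum_{j\in r}\pi_{rj}|e_j|^2=\sum_j\frac{d_j|e_j|^2}{R_j}=:W.$$

Multiply (21) by $e^{i\varphi}$ and take real parts. The left side exceeds $cW$ by (20), while the right side is at most $cW$ by (18). This contradiction, with conjugation, excludes all nonzero imaginary roots.

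Next, $K(0)$ is the positive definite matrix $B\operatorname{diag}(x_r^2/w_r)B^{\mathsf T}$ multiplied on each side by a positive diagonal matrix. Its eigenvalues are therefore positive, and zero is not a root.

Now multiply all the gains by $\eta\in(0,1]$. There are still no roots on the imaginary axis, and by (9) those in the right half-plane are $O(\eta)$. Their number is thus independent of $\eta$. If it were positive, a limit point of $\lambda/\eta$ as $\eta\to0$ would be an eigenvalue of $-K(0)$ with nonnegative real part, which is impossible. Hence the equilibrium is locally exponentially stable.

Conversely, let $a>a_*$. Take a single link with $\gamma=1$, and let $k$ correspond to $\theta_*$ in (16). By Result 2, $a_c<a$ for large $N$, and Result 1 gives instability.

**Result 3.** *Consider an equilibrium of (1)–(3) with finite positive rates. Suppose that the link–route incidence matrix has full row rank, and that $\gamma_j\le1$ and $\rho_j\ge\frac14$ at every link. If*

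$$a_j\le a_*\quad\text{for all }j,$$

*then the equilibrium is locally exponentially stable, whatever the delays, weights and capacities. The constant is sharp: for every $a>a_*$, there are unstable single link examples with $\gamma=1$ and utilization arbitrarily close to one.*

### E. Impact of utilization

We finally consider large disturbances of (5). For Model B, the global condition of [8] requires $a=O(\sqrt b)$ as $b\to0$. In Model C, a constant gain suffices once the target is lowered by more than $b$. On a fast link this costs little, since the standard protocol already leaves a fraction of about $\sqrt b$ unused. The proof is a monotone small gain argument in the spirit of [16].

Assume that $a\le1/e$ and $\delta:=1-\gamma-b>0$. Take a positive continuous rate history and an initial queue distribution of finite mean. The method of steps gives a solution for all $t\ge0$, with $R>0$.

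*a) A comparison principle.* Let $q$ be continuous, with $0<q(t)\le1/e$ for large $t$ and $\int^\infty q=\infty$. Then

$$\dot\xi(t)\le-q(t)\xi(t-1)\ \text{ for large }t\quad\Longrightarrow\quad\limsup_{t\to\infty}\xi(t)\le0.\tag{22}$$

Indeed, when $0\le q\le1/e$, the fundamental solution of $\dot X(t)=-q(t)X(t-1)$ is positive [17, Chapter 2]. By variation of constants, $\xi$ is eventually bounded above by a solution $X$ of this equation.

If $X$ is eventually of one sign, it is eventually monotone, and it tends to zero because $\int^\infty q=\infty$. Otherwise, each local extremum $t$ has $X(t-1)=0$, so $|X(t)|\le e^{-1}\max_{[t-2,t-1]}|X|$. Again $X\to0$.

*b) Convergence.* Let $L=\liminf R$ and $U=\limsup R$. The function $\xi=\log(R/\gamma)$ satisfies

$$\dot\xi(t)\le a\gamma\big(1-e^{\xi(t-1)}\big)\le-a\gamma\,\xi(t-1).$$

By (22), $U\le\gamma<1$.

The queue is stochastically monotone in its arrival rate. Also, the mean of a stable M/M/1 queue converges from any initial distribution of finite mean. Hence

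$$p(L)\le\liminf m\le\limsup m\le p(U).\tag{23}$$

We claim that $\int^\infty R=\infty$. Otherwise $\dot R\le a\gamma R$ would give $R\to0$. Then $m\to0$ and $\dot R/R\to a\gamma>0$, a contradiction.

We may therefore use (22) with $q=aR$. Apply it to $R-F$ for constants $F>\gamma-bp(L)$, and to $F-R$ for constants $F<\gamma-bp(U)$. By (5) and (23), this yields

$$U\le\gamma-bp(L),\qquad L\ge\gamma-bp(U).$$

Since $p(x)=1/(1-x)-1$, these inequalities read

$$\delta(1-L)+b\le(1-L)(1-U)\le\delta(1-U)+b.$$

As $\delta>0$, we get $L=U$, and this common value solves the equilibrium equation. The same stochastic comparison gives $S_n\to\rho^n$.

**Result 4.** *Let $a\le1/e$ and $\gamma+b<1$. For every $N>0$, each solution of (5) with a positive continuous rate history and a finite initial mean queue satisfies $R\to\rho$, $m\to p(\rho)$ and $S_n\to\rho^n$ for all $n$.*

## III. Conclusions

We studied RCP with an M/M/1 queue distribution that evolves in time. The two single link charts of [1] are limits of one explicit chart, and the jump at $b=0$ comes from exchanging the limits $b\to0$ and $N\to\infty$. For the standard protocol with fixed gains on a fast link, the model follows a third curve, given by (16). The minimum $a_*$ of that curve is the largest gain that is locally safe in all the networks covered by Result 3.

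We have not determined the sharp network constant for utilizations below 25%, the direction of the Hopf bifurcation, or the global behavior at $\gamma=1$. It would also be useful to know how much of the curve (16) survives at a lone queue, where random fluctuations enter the feedback.
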